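# Two-Timescale Regret Learning for Privacy-Preserving Spectrum Access: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang et al. proposed a two-timescale algorithm for channel selection by devices that randomize their transmit power. They stated that it converges to the set of correlated equilibria under standard step-size conditions. We show that this statement is false, even for one device and after two displayed formulas are repaired. We then give a short proof of a corrected statement. Let the exploration rate be $t^{-\rho}$ with $0<\rho<1/4$, and let the utility learning rate satisfy $\lambda_t=O(t^{-1/2})$ and $t^{1-2\rho}\lambda_t\to\infty$. Then, almost surely, the empirical play of the repaired algorithm approaches the set of correlated equilibria, and its estimates track the current expected utilities. If regrets are computed from observed utilities, the first conclusion needs no condition on $\lambda_t$. The proof rests on Azuma's inequality and a telescoping sum, and uses no stochastic approximation theory.**

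***Index Terms*—Spectrum access, regret matching, correlated equilibrium, two-timescale learning.**

## I. Introduction

An industrial IoT device can hinder localization attacks by perturbing its transmit power at random. The price is that every device sharing the spectrum observes noisy utilities. Zhang *et al.* [1] address this noise with two coupled processes: a fast one that estimates the utility of each channel, and a slow one that switches channels by regret matching.

Their main result [1, Theorem 2] states that the estimates converge to equilibrium utilities and that the empirical play converges to the set of correlated equilibria (CE). The argument outlined there uses continuous-time interpolation, asymptotic pseudotrajectories, differential inclusions and asynchronous two-timescale stochastic approximation. Its details are deferred to an online appendix, which we have not consulted.

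That theorem cannot be proved at full strength, because it is false. We therefore correct it and prove the corrected version directly. The main simplification is that the increment of the usual regret potential is, to first order, a multiple of the expected one-step change of a bounded process. Such changes telescope.

Our contributions are the following.

- We repair two formulas of [1] and strengthen its step-size conditions to $\lambda_t=O(t^{-1/2})$ and $t\lambda_t\delta_t^2\to\infty$, where $\delta_t$ is the exploration rate. Under these conditions we prove convergence to the CE set and tracking of the expected utilities, for every $\delta_t=t^{-\rho}$ with $0<\rho<1/4$.
- When regrets are computed from observed utilities, the same proof gives convergence to the CE set for all learning rates.
- We show by counterexamples that both formulas need repair, and that the original step-size conditions are insufficient even afterwards.

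Two questions remain open. For $\lambda_t$ proportional to $t^{-\alpha}$, our two-timescale theorem covers $1/2\le\alpha<1-2\rho$ and our counterexample covers $1-\rho/2<\alpha<1$; we do not decide the range in between. Also, we identify the limit of the utility estimates whenever it exists, but we do not prove that it exists.

Section II reviews earlier work and Section III fixes the model. Section IV gives the algorithm, the theorem and its proof. Section V contains the counterexamples, and Section VI concludes.

## II. Related Work

The closest results are due to Hart and Mas-Colell, who introduced regret matching [2] and its payoff-based form [3]. For noiseless utilities and polynomially decaying exploration, part (b) of our theorem is their result in [3]. We borrow two of their tools: the quadratic potential, which goes back to Blackwell [4], and the comparison of play with a Markov chain whose transitions are frozen. Their analysis bounds the potential over long blocks and passes through a sparse subsequence of times, whereas ours updates it one step at a time. Cahn [5] extended their result to a single regret-matching player whose opponents react only weakly to any one action.

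Two-timescale stochastic approximation is due to Borkar [6]. Perkins and Leslie [7] treat asynchronous updates, under assumptions that keep the update frequency of every coordinate away from zero. This property can fail when exploration vanishes. The need to match learning rates to decaying exploration is known in Q-learning, see Rokhlin [8], and our main counterexample is an instance of that obstruction.

Benaïm and Raimond [9] and Bravo and Faure [10] analyze learning driven by slowly varying Markov chains through the Poisson equation. Our telescoping step is the martingale decomposition behind that method. Here no equation has to be solved, since the relevant term already has the form $(P-I)u$. Splitting a dependent sum into residue classes, as in Lemma 3, is a device of Hoeffding [11].

## III. System Model

### A. Basic Setting

User $n\in\{1,\dots,N\}$ has a finite set $\mathcal M_n$ of $m_n$ channels. At time $t$ the users choose a profile $\boldsymbol a^t$, and user $n$ observes a group utility $X_n^t$. Let $\mathcal F_t$ be the history through time $t$. Utilities in [1] are nonnegative and bounded, and the power perturbations are drawn afresh in each slot. After rescaling,
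$$X_n^t\in[0,1],\qquad \mathbb E[X_n^t\mid\mathcal F_{t-1},\boldsymbol a^t]=S_n(\boldsymbol a^t),$$
where $S_n$ is the expected group utility. The convergence proof uses nothing else about the radio model.

For a distribution $\pi$ on profiles, $\bar S_n(j,\pi_{-n})$ denotes the mean of $S_n(j,\boldsymbol a_{-n})$ under $\pi$. The empirical distribution of $\boldsymbol a^1,\dots,\boldsymbol a^t$ is $f^t$.

### B. Equilibrium of the Channel Selection Game

**Definition 1 (Correlated Equilibrium).** *A distribution $\pi^*$ on profiles is a CE if, for all $n$ and all $i,j\in\mathcal M_n$,*
$$\sum_{\boldsymbol a:\,a_n=i}\pi^*(\boldsymbol a)\,[S_n(j,\boldsymbol a_{-n})-S_n(\boldsymbol a)]\le0. \tag{1}$$

## IV. Distributed Regret-Based Learning

### A. The Two-Timescale Algorithm

We describe user $n$ and usually omit that index. Given $\mathcal F_{t-1}$, the users draw their channels independently. User $n$ draws from a distribution $q^t$, with $q^1$ uniform. Write $I_j^t=\mathbb 1\{a_n^t=j\}$.

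*1) Utility learning:* From any fixed $\hat S^0$, and with deterministic rates $\lambda_t\in(0,1]$ that may depend on the user,
$$\hat S^t(j)=\hat S^{t-1}(j)+\lambda_tI_j^t\,\big(X^t-\hat S^{t-1}(j)\big). \tag{2}$$
In particular, the estimates stay bounded.

*2) Strategy adaptation:* The regret for having played $i$ instead of $j$ is estimated by
$$D^t=\frac1t\sum_{s\le t}Q^s,\qquad Q^s(i,j)=\Big[\frac{q^s(i)}{q^s(j)}I_j^s-I_i^s\Big]Y^s. \tag{3}$$
We treat two choices of $Y^s$ together:

- **Variant E** uses the estimate, $Y^s=\hat S^s(a_n^s)$. This is the two-timescale algorithm.
- **Variant O** uses the observation, $Y^s=X^s$, as in [3] and in the text preceding [1, (11)].

The next channel is drawn from $q^{t+1}=P^t(a_n^t,\cdot)$, where $P^t$ is the stochastic matrix with
$$P^t(i,j)=(1-\delta_t)\min\Big\{\frac{D^t(i,j)^+}{\mu},\frac1{m-1}\Big\}+\frac{\delta_t}{m},\qquad j\ne i. \tag{4}$$
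The constant $\mu>0$ satisfies $\mu\ge m-1$, which is weaker than the requirement in [1]. Every entry of $P^t$, including the diagonal, is at least $\delta_t/m$. Hence $P_n^t$ has a unique stationary distribution $\pi_n^t$. We put $\pi^t=\bigotimes_n\pi_n^t$.

**Remarks.** Two repairs have been made. First, the display [1, (9)] also multiplies unplayed entries by $1-\lambda_t$. We follow the accompanying text, according to which only the played entry changes. Second, the display [1, (11)] has the factor $\hat S^s(i)$ where Variant E has $\hat S^s(a_n^s)$.

### B. Convergence Analysis

Theorem 2 of [1] uses the regret step size $1/t$, as in (3), and $\delta_t=t^{-\rho}$ with $0<\rho<1/4$. Its conditions C1–C3 then amount to
$$\sum_t\lambda_t^2<\infty,\qquad t\lambda_t\to\infty. \tag{C}$$
It asserts that $f^t$ approaches the CE set and that $\hat S_n^t(j)\to\bar S_n(j,\pi^*_{-n})$ for a CE $\pi^*$. We work under the following assumptions instead.

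**Assumption 1.** *The sequence $\delta_t\in(0,1]$ is nonincreasing and tends to $0$, and $t^\rho\delta_t$ is nondecreasing for some $\rho\in(0,1/4)$.*

**Assumption 2.** *For each user, $\lambda_t=O(t^{-1/2})$ and $t\lambda_t\delta_t^2\to\infty$.*

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Under Assumption 2, in either variant, almost surely*
$$\hat S_n^t(j)-\bar S_n(j,\pi^t_{-n})\to0\quad\text{for all }n,j, \tag{5}$$
$$\operatorname{dist}(f^t,\mathrm{CE})\to0. \tag{6}$$
*Moreover, $\frac1t\sum_{s\le t}\hat S_n^s(j)\to\bar S_n(j,\pi^*_{-n})$ along every subsequence on which $f^t\to\pi^*$. In particular, if $\hat S_n^t(j)$ converges, its limit is $\bar S_n(j,\pi^*_{-n})$ for every such CE $\pi^*$.*

*(b) In Variant O, (6) holds almost surely for arbitrary learning rates.*

**Remarks.** Assumption 1 includes $\delta_t=t^{-\rho}$. Every nonincreasing $\lambda_t$ satisfying (C) is covered if exploration decays slowly enough. Indeed, $t\lambda_t^2\le\sum_s\lambda_s^2$, and one may take $\delta_t=\max_{s\le t}d_s(s/t)^\rho$ with $d_s=\min\{1,\sup_{p\ge s}(p\lambda_p)^{-1/4}\}$, using the smallest rate among the users.

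The proof compares regrets against three utility sequences:
$$z^s(j)=S_n(j,\boldsymbol a^s_{-n}),\qquad u^s(j)=\bar S_n(j,\pi^s_{-n}),\qquad y^s=\begin{cases}\hat S^{s-1}&\text{in Variant E},\\ z^s&\text{in Variant O}.\end{cases}$$
For any such sequence $v$, let
$$R^t[v](i,j)=\frac1t\sum_{s\le t}I_i^s\,\big(v^s(j)-v^s(i)\big).$$
Then $R^t[z](i,j)$ is the left side of (1) at $f^t$. We show that $D^t$, $R^t[y]$, $R^t[u]$ and $R^t[z]$ agree asymptotically, and then bound $R^t[u]$ by telescoping.

The one outside estimate we need is the Azuma–Hoeffding inequality [11], [12]. If a martingale has $M_0=0$ and $|M_s-M_{s-1}|\le c_s$ for constants $c_s$, then
$$\mathbb P(|M_t|\ge x)\le2\exp\Big(-\frac{x^2}{2\sum_{s\le t}c_s^2}\Big).$$

Below, $c$ denotes positive constants. Implied constants are deterministic except in almost-sure statements. Assumption 1 gives $1/\delta_t=O(t^\rho)$, $\delta_{t-1}-\delta_t=O(1/t)$, and $\delta_s\le2\delta_t$ for $s\ge t/2$.

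Let $\|\cdot\|$ be the $\ell^1$ norm of a vector or the largest $\ell^1$ norm of a row of a matrix, and put $\Delta(s,t)=\sum_l\|P_l^t-P_l^s\|$. Since its entries are at least $\delta_t/m_l$, the matrix $P_l^t$ contracts distances between distributions by the factor $1-\delta_t$. The identity $\pi_l^t-\pi_l^s=(\pi_l^t-\pi_l^s)P_l^t+\pi_l^s(P_l^t-P_l^s)$ therefore gives
$$|u^t(j)-u^s(j)|\le\sum_l\|\pi_l^t-\pi_l^s\|\le\Delta(s,t)/\delta_t. \tag{7}$$

The three lemmas hold under the hypotheses of either part of Theorem 1.

**Lemma 1 (Slow variation).** *Almost surely, $D^t-R^t[y]=O(t^{-1/4})$. Uniformly for $t/2\le s\le t$,*
$$\Delta(s,t)=O\big((t-s)\,t^{\rho-1}\big)\quad\text{surely}, \tag{8}$$
$$\Delta(s,t)=O\big((t-s)/t+t^{-1/4}\big)\quad\text{almost surely}. \tag{9}$$

*Proof.* Write $\mathbb E'$ for expectation given $\mathcal F_{s-1}$, under which $y^s$ is independent of $a_n^s$. By (3),
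$$\begin{aligned}\mathbb E'Q^s(i,j)&=q^s(i)\big(\mathbb E'[Y^s\mid a_n^s=j]-\mathbb E'[Y^s\mid a_n^s=i]\big)\\&=\mathbb E'\big[I_i^s(y^s(j)-y^s(i))\big]+O(\lambda_s),\end{aligned}$$
and the error term is absent in Variant O. Also $Q^s=O(s^\rho)$, because $q^s(j)\ge\delta_s/m$. So each entry of $t(D^t-R^t[y])$ equals $M_t+O(\sqrt t)$, where $M$ is a martingale with increments $O(s^\rho)$. For $K>0$,
$$\mathbb P(|M_t|\ge Kt^{3/4})\le2\exp(-cK^2t^{1/2-2\rho}). \tag{10}$$
The first claim follows by Borel–Cantelli.

By (4), $P^t$ is a Lipschitz function of $(D^t,\delta_t)$. In one step, $D^t$ moves by $O(t^{\rho-1})$, while $R^t[y]$ and $\delta_t$ move by $O(1/t)$. This gives (8) and, with the first claim, (9). ∎

In particular, (7) and (8) show that $u^{t+1}-u^t=O(t^{2\rho-1})$ surely.

Put $k_s=\lceil s^{1/4}\rceil$. Call a uniformly bounded adapted sequence $(\xi^s)$ *negligible* if $|\mathbb E[\xi^s\mid\mathcal F_{s-k_s}]|\le\eta_s\delta_s$ for some deterministic $\eta_s\to0$. Bounded martingale differences are negligible, and so are finite sums of negligible sequences.

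**Lemma 2 (Decorrelation).** *For all $i,j$, the sequence $\xi^s=I_i^s\,(z^s(j)-u^s(j))$ is negligible.*

*Proof.* Let $s$ be large, $k=k_s$ and $r=s-k$. The function
$$g(\boldsymbol a)=\mathbb 1\{a_n=i\}\big(S_n(j,\boldsymbol a_{-n})-u^r(j)\big)$$
is determined by $\mathcal F_r$, is bounded by $1$, and has mean zero under $\pi^r$. By (7) and (8), $\xi^s=g(\boldsymbol a^s)+O(ks^{2\rho-1})$.

The profile moves by the kernel $\mathbf P^t=\bigotimes_lP_l^t$, and $\|\mathbf P^t-\mathbf P^r\|\le\Delta(r,t)$. Put $g_t=(\mathbf P^r)^{s-t}g$. For $r\le t<s$,
$$\mathbb E[g_{t+1}(\boldsymbol a^{t+1})\mid\mathcal F_t]-g_t(\boldsymbol a^t)=\big((\mathbf P^t-\mathbf P^r)g_{t+1}\big)(\boldsymbol a^t)=O(ks^{\rho-1}).$$
Summing gives $\mathbb E[g(\boldsymbol a^s)\mid\mathcal F_r]=g_r(\boldsymbol a^r)+O(k^2s^{\rho-1})$.

Finally, $g_r(\boldsymbol a^r)$ is the mean of $g$ under a product distribution whose $l$th factor is within $2(1-\delta_r)^k$ of $\pi_l^r$. Hence $|g_r(\boldsymbol a^r)|\le2N(1-\delta_r)^k$. Altogether,
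$$\mathbb E[\xi^s\mid\mathcal F_r]=O\big(s^{2\rho-3/4}+s^{\rho-1/2}+e^{-cs^{1/4-\rho}}\big).$$
Since $\rho<1/4$, this is $o(s^{-\rho})$, and hence $o(\delta_s)$. ∎

**Lemma 3 (Averaging).** *If $(\xi^s)$ is negligible, then almost surely $\sum_{s\le t}\xi^s=o(t)$. If also $\lambda_s=O(s^{-1/2})$, then almost surely, uniformly for $t/2\le r\le t$,*
$$\sum_{r<s\le t}\lambda_s\xi^s=o\Big(1+\delta_t\sum_{r<s\le t}\lambda_s\Big). \tag{11}$$

*Proof.* Fix $\varepsilon>0$ and a large $t$, and let $k=k_t$. Take deterministic weights $0\le w_s=O(t^{-1/2})$ on $(t/2,t]$, with total $W$. Replacing $\xi^s$ by $\zeta^s=\xi^s-\mathbb E[\xi^s\mid\mathcal F_{s-k}]$ changes $\sum w_s\xi^s$ by $o(\delta_t)W$, because $k\ge k_s$.

Along a residue class modulo $k$, the $\zeta^s$ are bounded martingale differences. If the class has total weight $W'>0$, its squared weights sum to $O(t^{-1/2}W')$. Since $(1/k+\delta_tW')^2\ge\delta_tW'/k$, Azuma's inequality gives
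$$\mathbb P\Big(\Big|\sum_{\text{class}}w_s\zeta^s\Big|\ge\varepsilon\Big(\frac1k+\delta_tW'\Big)\Big)\le2\exp(-c\,\varepsilon^2t^{1/4-\rho}).$$
Adding over the classes, $|\sum w_s\zeta^s|\le\varepsilon(1+\delta_tW)$ except with probability at most $2k\exp(-c\,\varepsilon^2t^{1/4-\rho})$.

This remains summable in $t$ after a union bound over $t$ choices of weights, so Borel–Cantelli applies. The choices $w_s=\lambda_s\mathbb 1\{s>r\}$ give (11). The choice $w_s=1/t$ gives $\sum_{t/2<s\le t}\xi^s=o(t)$, and repeated halving gives the first claim. ∎

*Proof of Theorem 1.* All limits below hold almost surely. Part (b) uses only Steps 2 and 3.

*Step 1: The estimates track $u^t$.* Fix $j$ and an integer $K\ge1$. Let $r<t$ be the largest integer with $\delta_t\sum_{r<s\le t}\lambda_s\ge K$. By Assumption 2, $t\delta_t^2\min_{t/2\le s\le t}\lambda_s\to\infty$. So $r$ exists for large $t$, and
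$$t-r=o(t\delta_t),\qquad \delta_t\sum_{r<s\le t}\lambda_s\le K+1.$$
Put $\gamma_s=\lambda_sI_j^s$ and $\Pi_s=\prod_{s<p\le t}(1-\gamma_p)$, so that $\Pi_r+\sum_{r<s\le t}\Pi_s\gamma_s=1$. Unrolling (2), with the argument $j$ suppressed,
$$\hat S^t-u^t=\Pi_r(\hat S^r-u^t)+\sum_{r<s\le t}\Pi_s\gamma_s(u^s-u^t)+\sum_{r<s\le t}\Pi_s\gamma_s(X^s-u^s).$$

For the first term, apply (11) to the martingale differences $I_j^s-q^s(j)$. As $q^s(j)\ge\delta_t/m$, we get $\sum_{r<s\le t}\gamma_s\ge K/m-o(1)$, and so $\Pi_r\le e^{-K/m}+o(1)$.

The second term tends to zero by (7) and (9), because $t-r=o(t\delta_t)$ and $t^{-1/4}=o(\delta_t)$.

In the third term, $\Pi_s\in[0,1]$ is nondecreasing in $s$. By summation by parts, the term is at most $\max_{r\le p<t}|\sum_{p<s\le t}\gamma_s(X^s-u^s)|$ in absolute value. The sequence
$$I_j^s(X^s-u^s)=I_j^s\big(X^s-S_n(\boldsymbol a^s)\big)+I_j^s(z^s-u^s)$$
is a bounded martingale difference plus a sequence from Lemma 2. It is thus negligible, and the maximum tends to zero by (11).

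Letting $K\to\infty$ proves (5).

*Step 2: The regrets agree.* Write $C^t=R^t[u]$. Lemmas 2 and 3 give
$$R^t[z]=C^t+o(1). \tag{12}$$
In Variant O we have $y=z$. In Variant E we have $y^s-u^s\to0$, by Step 1 and $u^s-u^{s-1}\to0$. In both cases Lemma 1 gives $D^t=C^t+o(1)=C^{t-1}+o(1)$. Since $C^{t-1}(i,j)\le1$, $\mu\ge m-1$ and $\delta_t\to0$, rule (4) becomes
$$\mu P^t(i,j)=C^{t-1}(i,j)^++o(1),\qquad j\ne i. \tag{13}$$

*Step 3: The potential telescopes.* Let $V_t=\sum_{i,j}\big(tC^t(i,j)^+\big)^2$ and $h_t=u^t(a_n^t)\in[0,1]$. At time $t$, only row $a_n^t$ of $tC^t$ changes. The inequality $((x+d)^+)^2\le(x^+)^2+2x^+d+d^2$ and (13) give
$$V_t-V_{t-1}\le2(t-1)\sum_jC^{t-1}(a_n^t,j)^+\big(u^t(j)-h_t\big)+m=2\mu t\,b_t+o(t),$$
where
$$b_t=\sum_jP^t(a_n^t,j)\,u^t(j)-h_t=\mathbb E[h_{t+1}\mid\mathcal F_t]-h_t+O(t^{2\rho-1}).$$
Thus $b_t$ is the sum of $h_{t+1}-h_t$, a bounded martingale difference and a vanishing term. Consequently $B_t=\sum_{s\le t}b_s=o(t)$, and
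$$V_t\le2\mu\sum_{s\le t}s\,b_s+o(t^2)=2\mu\Big(tB_t-\sum_{s<t}B_s\Big)+o(t^2)=o(t^2).$$
So $C^t(i,j)^+\to0$ for every user and all $i,j$. By (12), every limit point of $f^t$ satisfies (1), and (6) follows by compactness.

For the remaining claim of (a), sum the sequences of Lemma 2 over $i$. Lemma 3 and (5) then give
$$\frac1t\sum_{s\le t}\hat S^s(j)=\frac1t\sum_{s\le t}z^s(j)+o(1)=\bar S_n(j,f^t_{-n})+o(1).\qquad∎$$

## V. Necessity of Corrections

### A. Setup

Take one user and two channels, with $\delta_t=t^{-\rho}$, any $0<\rho<1/4$ and any $\mu\ge1$. The utilities below arise in the model of [1] from suitable channel gains and a small power perturbation. If the mean utilities differ, the only CE is the point mass on the better channel.

We use the balance between departures from channel 2 and arrivals at it:
$$F_t:=\sum_{s\le t}\big[I_2^sP^s(2,1)-I_1^sP^s(1,2)\big]=\sum_{s\le t}\big(I_2^s-\mathbb E[I_2^{s+1}\mid\mathcal F_s]\big). \tag{14}$$
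The right side is within $1$ of a martingale with increments bounded by $1$. That martingale obeys (10), so $F_t=O(t^{3/4})$ almost surely.

### B. Results and Discussion

*1) The displayed formulas:* Each of them, taken literally, invalidates the theorem.

**Proposition 1.** *Assume (C).*

*(a) Replace (2) by $\hat S^t(j)=(1-\lambda_t)\hat S^{t-1}(j)+\lambda_tI_j^tX^t$, as in [1, (9)]. If both channels have mean utility $\sigma>0$, it is not true that both estimates converge almost surely to $\sigma$.*

*(b) Replace $Y^s$ in (3) by $\hat S^s(i)$, as in [1, (11)]. With either utility update, $f^t\to(1/2,1/2)$ almost surely, whatever the utilities.*

*Proof.* (a) The bounded sequence $Z_t=\hat S^t(1)+\hat S^t(2)$ satisfies $\mathbb EZ_t=(1-\lambda_t)\mathbb EZ_{t-1}+\lambda_t\sigma$. Hence $\mathbb EZ_t\to\sigma\ne2\sigma$.

(b) Given $\mathcal F_{s-1}$, the bracket in (3) has mean zero and mean absolute value at most $2$. Since $\hat S^s(i)=\hat S^{s-1}(i)+O(\lambda_s)$, the conditional mean of $Q^s$ is $O(\lambda_s)$. By (C) and Cauchy–Schwarz, $\sum_{s\le t}\lambda_s=O(\sqrt t)$. The proof of Lemma 1 now gives $D^t=O(t^{-1/4})=o(\delta_t)$ almost surely.

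Both switching probabilities are therefore $(1/2+o(1))\delta_t$. By (14), $\sum_{s\le t}s^{-\rho}(I_2^s-I_1^s)=o(t^{1-\rho})$. Summation by parts gives $\sum_{s\le t}(I_2^s-I_1^s)=o(t)$. ∎

*2) The step-size conditions:* After both repairs, an underestimated channel can be visited so rarely that its estimate never recovers.

**Proposition 2.** *Consider Variant E with $\hat S^0=(1/2,0)$. Let the utility lie in $[1/2,2/3]$ on channel 1 and in $[3/4,1]$ on channel 2. Let $\lambda_t=\kappa t^{-\alpha}$ with $1-\rho/2<\alpha<1$, so that (C) holds. If $\kappa>0$ is small enough, then with probability at least $1/2$,*
$$\hat S^t(2)\le1/4\ \text{ for all }t,\qquad f^t(2)\to0.$$
*Thus both conclusions of [1, Theorem 2] fail.*

*Proof.* All constants in this proof are deterministic and independent of $\kappa\le1$. The derivation of (10) requires only $\lambda_t=O(t^{-1/2})$ of the learning rate. Summing (10) over $t$, we can choose $K$ so that, with probability at least $1/2$,
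$$\max_{i,j}|D^t(i,j)-R^t[y](i,j)|\le Kt^{-1/4}\quad\text{and}\quad|F_t|\le Kt^{3/4}\quad\text{for all }t.$$
Work on this event, and let $T_s=\sum_{p\le s}I_2^p$.

Suppose inductively that $\hat S^s(2)\le1/4$ for all $s<t$. We always have $\hat S^s(1)\ge1/2$. So for $s\le t$ we get $R^s[y](1,2)\le0$ and $R^s[y](2,1)\ge T_s/(4s)$. By (4),
$$P^s(1,2)=O(s^{-\rho}),\qquad P^s(2,1)\ge\frac{T_s}{4\mu s}-O(s^{-\rho}).$$
Substituting in (14), for every $p\le t$,
$$\frac{T_p^2}{8\mu p}\le\sum_{s\le p}\frac{I_2^sT_s}{4\mu s}=O(p^{1-\rho}),\qquad\text{so}\qquad T_p=O(p^{1-\rho/2}).$$
Splitting time into dyadic blocks and using $\alpha>1-\rho/2$,
$$\hat S^t(2)\le\kappa\sum_{s\le t}s^{-\alpha}I_2^s=O\Big(\kappa\sum_{\ell\ge0}2^{\ell(1-\rho/2-\alpha)}\Big)=O(\kappa).$$
For small $\kappa$ this is at most $1/4$, which completes the induction. The bound on $T_t$ then holds for all $t$, so $f^t(2)\to0$. ∎

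**Remarks.** Condition (C) does not ensure correct estimates in Variant O either. Give channels 1 and 2 the mean utilities $3/4$ and $1/2$. Then $y^s(1)-y^s(2)=1/4$ for all $s$, and the same proof keeps $\hat S^t(2)\le1/4$ forever with probability at least $1/2$.

## VI. Conclusion

The convergence theorem of [1] fails as stated. Apart from two faulty formulas, its hypotheses do not relate the learning rate to the exploration rate. Under Assumptions 1 and 2, the repaired algorithm tracks the expected utilities and its empirical play approaches the CE set. The proof stays in discrete time and consists of three short estimates, an unrolled recursion and a telescoping sum. The exact step-size threshold, and whether the estimates themselves must converge, are left open.
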